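\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\Unif}{Unif}

\title{Merged staircases of growing sparsity: single-exponential and polynomial bounds for SGD on two-layer neural networks}
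\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Abbe, Boix-Adser\`a and Misiakiewicz proved that SGD on a two-layer network learns a generic merged-staircase function of $P$ out of $d$ binary variables from $O(d)$ samples. Their bound on the hidden constant is triply exponential in $P$, and doubly exponential for vanilla staircases. They conjectured that two layers need an exponential dependence on $P$ even for vanilla staircases.

We reduce the sample complexity for generic merged staircases to $2^{O(P)}d$, and show that $2^{o(P)}d$ is impossible. More generally, we give a bound for every target that is learnable in their regime, polynomial in $2^P$ and in the inverse of an explicit gap. For vanilla staircases we prove that $\poly(P)\,d$ samples and $\poly(P)$ neurons suffice. This disproves the conjecture in their model, where the activation is a hyperparameter.

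The algorithm is unregularized layer-wise batch-SGD. The activations are constructed for the purpose, but depend neither on the target nor on $d$. The main tool is a reduction to single-neuron trajectories along which large steps do not amplify the sampling noise.
\end{abstract}

\section{Introduction}

Sparse functions on the hypercube are a basic test of feature learning. The target is $f_*(x)=h(x_\cI)$, where $x\in\{\pm1\}^d$ and $\cI$ is an unknown list of $P$ coordinates. The role of the ambient dimension $d$ has been studied in detail. Abbe, Boix-Adser\`a and Misiakiewicz \cite{ABM22} identified the \emph{merged-staircase property} (MSP): the Fourier support of $h$ can be listed so that each set has at most one element outside the union of its predecessors. They showed that MSP is necessary for a two-layer network in the mean-field regime to learn from $O(d)$ samples, and sufficient for almost all values of the Fourier coefficients.

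Much less is known about the role of $P$. The quantitative form of their sufficiency theorem uses $2^{2^{2^{O(P)}}}d$ samples \cite[Appendix G]{ABM22}. This is polynomial in $d$ only when $P=O(\log\log\log d)$. On the other hand, once $\cI$ is known, the whole table of $h$ can be estimated from $2^{O(P)}$ samples.

\begin{center}
\emph{How large must the constant in the $O(d)$ sample complexity be, as a function of $P$?}
\end{center}

Two examples show that the answer should depend on the target:
\[
h_1(z)=\sum_{i\le P}2^{-i}z_i+r(z),\qquad h_2(z)=z_1+z_1z_2+\dots+z_1z_2\cdots z_P,
\]
where $r$ is an arbitrary even Boolean function. Both are MSP. The first has $2^{P-1}$ free values, so no method learns it from $2^{o(P)}$ samples. The second, the vanilla staircase, has only $P$ terms, and sparse deep networks trained by coordinate descent learn it in polynomial time \cite{ABB21}. It was conjectured in \cite[Section 6 and Appendix G.3]{ABM22} that for unregularized SGD on two layers the right dependence for vanilla staircases is exponential, and that more layers are needed to reach $\poly(P)$.

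We show that two layers achieve $2^{O(P)}$ for generic merged staircases and $\poly(P)$ for vanilla staircases. In both cases the sample complexity stays linear in $d$.

\subsection{Summary of main results}

The table gives the number of samples divided by $d$, at fixed accuracy and confidence. The constant $K$ depends on the activation.

\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l|c|c}
Targets & \cite{ABM22} & This paper\\ \hline
MSP, coefficients perturbed by at most $\mu$ & $(2/\mu)^{2^{2^{O(P)}}}$ & $(2^P/\mu)^{O(1)}$\\
All strongly learnable Boolean-valued functions & no bound & $2^{O(P)}$\\
Vanilla staircases, coefficients of size at least $\gamma$ & $(K/\gamma)^{2^{O(P)}}$ & $(P/\gamma)^{O(1)}$
\end{tabular}
\end{center}

\begin{description}
\item[(1) A single-exponential bound for every learnable target.] We attach to each $h$ two explicit numbers, $R_*(h)\ge0$ and $\gap(h)>0$. The limiting dynamics of \cite{ABM22} never go below risk $R_*(h)$. SGD reaches $R_*(h)+\eps$ with $\poly(2^P,1/\gap(h),1/\eps)\,d$ samples (Theorem~\ref{thm:main}).

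\item[(2) MSP near-sufficiency at the optimal exponential order.] Smoothed MSP functions have $R_*=0$ and a gap that is at worst single-exponentially small (Corollary~\ref{cor:msp}). The range of polynomial sample complexity grows to $P=O(\log d)$. The order $2^{O(P)}$ cannot be improved (Proposition~\ref{prop:lower}).

\item[(3) A polynomial bound for vanilla staircases.] Two layers learn these with $\poly(P)\,d$ samples and no genericity assumption (Theorem~\ref{thm:vanilla}). This gives an exponential separation from linear methods.
\end{description}

The activation is a hyperparameter in the definitions of \cite{ABM22}, and their Theorem 9 uses $(1+t)^{2^{8P}}$. Our proofs rely on this freedom. Results (1) and (2) use a typical random linear spline with rounded corners, and (3) uses a hand-built activation. We do not prove these bounds for a standard activation such as the sigmoid, and the conjecture restricted to such activations remains open.

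\subsection{Further related literature}

The analysis of \cite{ABM22} has been extended to larger leaps \cite{ABM23}, to other losses \cite{JMS24}, and to Gaussian inputs \cite{DKL23,CG24}. These works study the dependence on $d$ with the latent dimension held constant. For two-layer networks on uniform i.i.d.\ inputs, the best general bounds in $P$ that we know of are those in the table. A single-exponential bound is proved in \cite[Appendix G.3]{ABM22}, also with a tailored activation, when all $P$ degree-one coefficients are present and their signed sums are well separated. There one gradient step finds the support, so no staircase is climbed. Cornacchia, Mikulincer and Mossel \cite{CMM26} learn all juntas with nearly linear dependence on $d$ and exponential dependence on $P$, using samples from a random walk and a temporal-difference loss.

Polynomial bounds for staircases of growing degree were obtained with deep architectures and coordinate descent \cite{ABB21,RWL26}. Ren, Wang and Lee \cite{RWL26} also prove an approximation lower bound for constant depth. It assumes analytic activations and small spectral norms, so it does not apply to our networks. Abbe and Sandon \cite{AS20} and Abbe et al.\ \cite{AKM21} emulate general algorithms with designed architectures and initializations. Theorem~\ref{thm:vanilla} is an emulation result in their spirit, but has one fully connected hidden layer initialized at zero.

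Several ingredients come from earlier work. The two training phases and the use of a certificate for the second layer follow \cite{ABM22}. Our refinement procedure is modeled on color refinement of graphs and on the subspace conditioning of \cite{DKL23}. Flat pieces of an activation are used to prevent weight drift in \cite{AKM21}. Replacing the worst-case Gr\"onwall bound of \cite{MMM19} by local Hessians is central to \cite{GWB25}. Storing different functions in distant parts of one activation goes back at least to \cite{MP99}.

\section{SGD-learnability with explicit dependence on the sparsity}

Let $Q=\{\pm1\}^P$ and $h:Q\to[-1,1]$, and write $\chi_S(z)=\prod_{i\in S}z_i$. The data are i.i.d.\ pairs $(x,y)$ with $x\sim\Unif(\{\pm1\}^d)$, $|y|\le1$ and $\E[y\mid x]=f_*(x)=h(x_\cI)$. Other bounded labels reduce to this case, since multiplying $y$ and the second layer by $K$, and the first-layer step size by $K^{-2}$, only rescales the output. The network and its risk are
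\[
\hat f(x)=\frac1N\sum_{j\le N}a_j\sigma(\ip{w_j}{x}),\qquad R(\hat f)=\E_x\big[(f_*(x)-\hat f(x))^2\big].
\]
We initialize $w_j=0$ and draw the $a_j$ independently from a law $\mu_a$ on $[1/2,3/2]$. Every step uses a fresh batch of size $b$. Phase 1 consists of $k_1$ steps of \eqref{eq:phase1}, and Phase 2 of $k_2$ steps of \eqref{eq:phase2}:
\begin{align}
w_j&\leftarrow w_j+\frac{\eta^w}{b}\sum_{i\le b}\big(y_i-\hat f(x_i)\big)\,a_j\,\sigma'(\ip{w_j}{x_i})\,x_i,\label{eq:phase1}\\
a_j&\leftarrow a_j+\frac{\eta^a}{b}\sum_{i\le b}\big(y_i-\hat f(x_i)\big)\,\sigma(\ip{w_j}{x_i}).\label{eq:phase2}
\end{align}

\begin{definition}[Cost of learning]\label{def:cost}
Let $M$ be an integer. A class $\cH$ is \emph{learned at cost $M$}, to risk $\mathcal E(h)$ and with confidence $1-\delta$, if there is one choice of $(\sigma,\mu_a,\eta^w,\eta^a,k_1,k_2)$ such that:
\begin{enumerate}
\item[(i)] $\eta^w$, $\eta^a$, $k_1+k_2$ and $\|\sigma^{(r)}\|_\infty$ for $0\le r\le3$ are at most $M$;
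\item[(ii)] for all $h\in\cH$, $d\ge P$, $\cI$, $N\ge M$, $b\ge Md$ and every law of the labels as above, the trained network has $R(\hat f)\le\mathcal E(h)$ with probability at least $1-\delta$.
\end{enumerate}
\end{definition}

At cost $M$, it is enough to have $M$ neurons and $M^2d$ samples. These hyperparameters satisfy assumptions A0--A2 and D3 of \cite{ABM22}. So a function that is learned at finite cost to every positive risk, with confidence $9/10$, is \emph{strongly $O(d)$-SGD-learnable} in their discrete-time regime. That is the regime in which their Theorem 9 is proved.

Throughout, $C$ denotes an absolute constant that may change between occurrences. Unmarked norms are Euclidean for vectors and $L^2$ for functions.

\section{Refinement of the hypercube and necessary conditions}\label{sec:necessary}

If all first-layer weights lie in a subspace, the network cannot distinguish two inputs with the same projection onto it. This in turn restricts the next gradient. For $D\subseteq Q$ and $z\sim\Unif(Q)$, put
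\[
m_D=\E[\one_D(z)\,z],\qquad g_D=\E[\one_D(z)\,h(z)\,z].
\]
Starting from $V_0=\{0\}$, let $\Pi_k$ be the partition of $Q$ in which $z$ and $z'$ share a cell exactly when $z-z'\perp V_k$, and let
\[
V_{k+1}=\spn\{m_D,\,g_D:\ D\in\Pi_k\}.
\]
If $V_{k-1}\subseteq V_k$, then $\Pi_k$ refines $\Pi_{k-1}$, and so $V_k\subseteq V_{k+1}$. The subspaces therefore increase. They are constant after the first repetition, which gives $V_{P+1}=V_P$.

\begin{definition}[Residual risk and gap]
Let $\bar h$ be obtained by averaging $h$ over each cell of $\Pi_P$, and let $R_*(h)=\|h-\bar h\|^2$. Let $\gap(h)$ be the largest $\gamma\in(0,1]$ such that, whenever $k<P$ and $z,z'$ share a cell of $\Pi_k$,
\[
\max_{D\in\Pi_k}|\ip{g_D}{z-z'}|\in\{0\}\cup[\gamma,\infty).
\]
\end{definition}

There are finitely many conditions, so every $h$ has a positive gap. If $h$ takes values in $m^{-1}\Z$ for an integer $m\ge1$, then $\gap(h)\ge2^{-P}/m$.

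\paragraph{The residual risk is unavoidable.} Under the assumptions of strong learnability, SGD is approximated by a dimension-free dynamics. A strongly $O(d)$-SGD-learnable function must reach arbitrarily small risk in this dynamics, for suitable hyperparameters \cite[Theorem 6 and Appendix C]{ABM22}.

\begin{proposition}\label{prop:necessary}
For all hyperparameters, the dimension-free dynamics of \cite{ABM22}, in continuous or discrete time, has risk at least $R_*(h)$ at all times. Hence every strongly $O(d)$-SGD-learnable function has $R_*(h)=0$.
\end{proposition}

\paragraph{An exponential number of samples is unavoidable.}

\begin{proposition}\label{prop:lower}
For $P\ge2$ there is a class of MSP functions with $R_*=0$ and gap at least $2^{-P}$ such that no algorithm using at most $2^{P-2}$ noiseless samples achieves risk $1/20$ with probability $0.99$ on every member.
\end{proposition}

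Taking $d=P$ shows that no bound of the form $2^{o(P)}d$ holds for this class for all $d\ge P$. Both propositions are proved in Appendix~\ref{app:necessary}.

\section{Sufficient conditions with explicit sample complexity}

\paragraph{All learnable targets, at single-exponential cost.} The following is our main result.

\begin{theorem}\label{thm:main}
Let $P\ge1$ and $\gamma,\eps,\delta\in(0,1)$. The class $\cH_\gamma$ of all $h:Q\to[-1,1]$ with $\gap(h)\ge\gamma$ is learned to risk $R_*(h)+\eps$, with confidence $1-\delta$, at cost
\[
M\le\Big(\frac{2^P}{\gamma\eps\delta}\Big)^{C}.
\]
\end{theorem}

By Proposition~\ref{prop:necessary}, the theorem gives risk $\eps$ for every strongly learnable target. For Boolean-valued functions the gap is automatic, and we obtain a dichotomy.

\begin{corollary}
One choice of hyperparameters learns all strongly $O(d)$-SGD-learnable functions $h:Q\to\{\pm1\}$ to risk $\eps$, with confidence $1-\delta$, at cost at most $(2^P/\eps\delta)^C$.
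\end{corollary}

\paragraph{Generic MSP functions.}

\begin{corollary}\label{cor:msp}
Let $\cS\subseteq2^{[P]}$ be an MSP set structure and $\mu\in(0,1]$. Let $h=\sum_{S\in\cS}\alpha_S\chi_S$, where the $\alpha_S$ are independent with densities at most $1/\mu$, and $\|h\|_\infty\le1$ almost surely. Then $R_*(h)=0$ almost surely, and
\[
\P\big(\gap(h)\ge\delta\mu/(P3^P)\big)\ge1-\delta.
\]
Thus, with probability $1-2\delta$, SGD reaches risk $\eps$ from $(2^P/\mu\eps\delta)^C\,d$ samples, with hyperparameters that do not depend on $\cS$ or $h$.
\end{corollary}

For example, take any MSP function bounded by $1/2$ and perturb each nonzero coefficient uniformly by at most $\min(\mu,2^{-P-1})$. This gives the first row of the table. After rescaling, the corollary also contains the almost-everywhere learnability of \cite[Theorem 9]{ABM22}, with a different activation.

\paragraph{Vanilla staircases, at polynomial cost.}

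\begin{theorem}\label{thm:vanilla}
Let $P\ge2$ and $\gamma,\eps,\delta\in(0,1)$. The class of functions
\[
h(z)=\sum_{l=1}^P\alpha_l\,z_1\cdots z_l,\qquad \min_l|\alpha_l|\ge\gamma,\qquad\sum_l|\alpha_l|\le1,
\]
is learned to risk $\eps$, with confidence $1-\delta$, at cost $M\le(P/\gamma\eps\delta)^C$.
\end{theorem}

\paragraph{Proof ideas.} The proofs in \cite{ABM22} keep the first-layer weights near zero, where the weight on the $l$th stair has order $t^{2^{l-1}}$ at time $t$. Large steps avoid such small weights. With a typical smooth activation, however, each large step also multiplies the noise in the weights by a large factor, and these factors compound over the $P$ steps.

We therefore arrange that the pre-activations of a neuron land where $\sigma''$ is under control. We write $\sigma=\kappa\varphi-c$ with $\kappa$ small. The output is then close to $-c$ during Phase 1, and each neuron follows its own recursion. Appendix~\ref{app:reduction} shows that SGD tracks any approximate orbit of this recursion that has bounded Jacobian products and along which $\varphi$ is locally quadratic.

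For Theorem~\ref{thm:main}, $\varphi$ interpolates independent random values linearly. Away from the knots its second derivative vanishes, so errors add up and are not amplified. Each large step sends the cells of $\Pi_k$ to parts of the spline that have not been seen before. Their independent slopes separate the cells of $\Pi_{k+1}$ at the next step. After $P$ steps, the independent values of the spline give an explicit second layer that fits $\bar h$. The failure probability is small enough for a union bound over a net of all targets (Appendix~\ref{app:main}).

For Theorem~\ref{thm:vanilla}, the weight on $z_1$ becomes large and serves as a counter that selects a window of the activation. Four consecutive windows turn a neuron aligned with $z_1\cdots z_l$ into one aligned with $z_1\cdots z_{l+1}$. The last of the four also contracts the accumulated error. The initial second-layer weight decides on which stair the neuron stops (Appendix~\ref{app:vanilla}).

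\section{Separation with linear methods}

Consider the vanilla staircase with equal coefficients and all its images under permutations of the $d$ inputs. Let $P\le d/2$. Any kernel or fixed-feature method with average risk at most $\frac12\|h\|^2$ on this class needs at least $\frac14\binom{d}{\lfloor P/4\rfloor}$ samples and features \cite[Proposition 12]{ABM22}. For $P=\lfloor d/2\rfloor$ this is $2^{\Omega(d)}$.

Theorem~\ref{thm:vanilla}, with $\gamma=1/P$ and accuracy $\eps/P$, reaches risk $\eps\|h\|^2$ with $\poly(d/\eps)$ samples, neurons and steps. The separation is therefore exponential. In \cite{ABM22} it was superpolynomial and required $P$ to grow slowly.

\section{Conclusion and future directions}

In the linear scaling, two-layer networks learn generic merged staircases at cost $2^{O(P)}$ and vanilla staircases at cost $\poly(P)$. Any exponential lower bound for vanilla staircases on two layers must therefore restrict the hyperparameters, for instance the activation or the size of the steps.

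The main open question is which of these bounds hold for a standard activation, with small steps and both layers trained together. It would also be interesting to extend Theorem~\ref{thm:vanilla} to the branching staircases of \cite{ABB21}. Finally, we have not optimized the exponent $C$, and Proposition~\ref{prop:lower} does not determine the best ratio of samples to $d$ when $d\to\infty$ with $P$ fixed.

\appendix

\section{Proofs of the results in Section~\ref{sec:necessary}}\label{app:necessary}

\begin{proof}[Proof of Proposition~\ref{prop:necessary}]
We adapt the invariance argument of \cite[Theorem 7]{ABM22}. The dimension-free dynamics moves a law $\bar\rho$ of particles $(a,u,s)\in\R\times\R^P\times\R$, all started at $u=0$. With $G$ a standard Gaussian, its output is $\hat f(z)=\int a\,\E_G[\sigma(\ip uz+sG)]\,d\bar\rho$. The velocity of $u$, or its increment in discrete time, is the learning rate times
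\begin{equation}\label{eq:drift}
a\,\E_{z,G}\big[(h(z)-\hat f(z))\,\sigma'(\ip uz+sG)\,z\big]-\lambda^wu,
\end{equation}
where $\lambda^w$ is the weight decay.

Suppose every particle has $u\in V_P$. Then $\hat f$ and $z\mapsto\E_G[\sigma'(\ip uz+sG)]$ are constant on the cells of $\Pi_P$. So \eqref{eq:drift} is a combination of $u$ and the vectors $m_D,g_D$ for $D\in\Pi_P$, and it lies in $V_{P+1}=V_P$. In discrete time, induction shows that all particles stay in $V_P$.

In continuous time, let $\Delta_t$ be the supremum over particles of the distance from $u$ to $V_P$. On a bounded time interval $|a|$ is uniformly bounded, and $\sigma,\sigma'$ are bounded and Lipschitz. Projecting every $u$ onto $V_P$ therefore changes \eqref{eq:drift} by at most a constant times $\Delta_t$. Since $\Delta_0=0$, Gr\"onwall's lemma gives $\Delta_t=0$.

In both cases $\hat f$ is always constant on the cells of $\Pi_P$, so its risk is at least $\|h-\bar h\|^2$.
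\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Take $h(z)=\frac12\big(\sum_i2^{-i}z_i+r(z)\big)$ with $r:Q\to\{\pm1\}$ and $r(-z)=r(z)$. Then $g_Q=(2^{-i-1})_{i\le P}$. All singletons lie in the Fourier support, so $h$ is MSP. Also $|\ip{g_Q}{z-z'}|\ge2^{-P}$ for $z\ne z'$. Hence $\Pi_1$ consists of singletons, $R_*(h)=0$ and $\gap(h)\ge2^{-P}$.

Draw $r$ uniformly. After $2^{P-2}$ samples, at least half of the $2^{P-1}$ pairs $\{z,-z\}$ are unseen, and on these $h(z)$ has conditional variance $1/4$. So every algorithm has expected risk at least $1/8$. An algorithm as in the statement, with its output clipped to $[-1,1]$, would have expected risk at most $1/20+4/100<1/8$.
\end{proof}

\section{Reduction to the dynamics of a single neuron}\label{app:reduction}

The algorithm is equivariant under permutations of the inputs. We may therefore take $\cI=(1,\dots,P)$ and regard $\R^P$ as a subspace of $\R^d$. For any function $\phi$ on the cube we have
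\begin{equation}\label{eq:bessel}
\|\E[\phi(x)x]\|\le\|\phi\|,\qquad\|\E[\phi(x)xx^\sT]\|_\op\le\|\phi\|_\infty.
\end{equation}

Fix $L\ge2$, a function $\varphi\in C^3(\R)$, a number $c\ge1$ and an integer $k_1$, such that $c$, $k_1$ and $\|\varphi^{(r)}\|_\infty$ for $r\le3$ are at most $L$. Let $\mu_a$ have mean $1$. We train with
\[
\sigma=\kappa\varphi-c,\qquad\eta^w=1/\kappa,\qquad\eta^a=1/(4L^2),
\]
where $\kappa\in(0,1]$ is chosen below. The single-neuron map and its Jacobian are
\begin{align*}
F_a(w)&=w+a\,\E\big[(f_*(x)+c)\,\varphi'(\ip wx)\,x\big],\\
J_a(w)&=I_d+a\,\E\big[(f_*(x)+c)\,\varphi''(\ip wx)\,xx^\sT\big].
\end{align*}

\begin{definition}[Guide]
Let $\tau,\rho\in(0,1]$ and $1\le\Lambda\le L$. A sequence $u^0=0,u^1,\dots,u^{k_1}$ in $\R^P$ is a \emph{$(\tau,\Lambda,\rho)$-guide} for $a$ if, for all $k<k_1$:
\begin{enumerate}
\item[(G1)] $\varphi'$ is affine on $[\ip{u^k}z-\tau,\ip{u^k}z+\tau]$ for each $z\in Q$;
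\item[(G2)] $\|J_a(u^k)J_a(u^{k-1})\cdots J_a(u^i)\|_\op\le\Lambda$ for each $i\le k$;
\item[(G3)] $\|u^{k+1}-F_a(u^k)\|\le\beta$, where $\beta=\rho/(3k_1\Lambda)$.
\end{enumerate}
\end{definition}

\begin{proposition}\label{prop:reduction}
Let $\eps,\delta\in(0,1)$, and let $\psi$ be a measurable function with $|\psi|\le L$. Suppose every $a$ with $\psi(a)\ne0$ has a $(\tau,\Lambda,\rho)$-guide $(u^k(a))_k$, measurable in $a$, and that
\begin{equation}\label{eq:conditions}
\rho\le\frac{\tau}{9\sqrt{\log L}},\qquad\rho\,\|\psi\|_\infty\|\varphi'\|_\infty\le\eps,\qquad\|\varphi\|_\infty\,|\E_{a\sim\mu_a}\psi(a)|\le3\eps.
\end{equation}
Let $g(z)=g_0+\E_{a\sim\mu_a}[\psi(a)\,\varphi(\ip{u^{k_1}(a)}z)]$ with $|g_0|\le1$. There are $\kappa$, $k_2$ and $M\le(L/\rho\eps\delta)^C$, depending only on $L,\rho,\eps,\delta$, such that Definition~\ref{def:cost}(i) holds and, for all $N\ge M$ and $b\ge Md$,
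\[
\P\big(\|f_*-\hat f\|\le\|h-g\|+6\eps\big)\ge1-\delta.
\]
\end{proposition}

The objects $\psi$, $g_0$ and $u^k(a)$ appear only in the analysis and may depend on the target.

\begin{proof}
We write $a_j$ for the initial second-layer weights and $\bar a$ for their average.

\medskip\noindent\textbf{Step 1. Noise in Phase 1.}
During Phase 1, $|y-\hat f|\le1+3L\le4L$ and $|\hat f+c|\le L|\bar a-1|+\frac32\kappa L$. The vector $\zeta_j^k=w_j^{k+1}-F_{a_j}(w_j^k)$ is the sum of a centered batch average and the bias $-a_j\E_x[(\hat f+c)\varphi'(\ip{w_j^k}x)x]$. The batch terms have norm at most $6L^2\sqrt d$ before centering, and \eqref{eq:bessel} bounds the bias. Hence
\[
\E\|\zeta_j^k\|^2\le CL^4\,(d/b+1/N+\kappa^2).
\]
Call neuron $j$ \emph{quiet} if $\|\zeta_j^k\|\le\beta$ for all $k<k_1$. Since $\beta\ge\rho/(3L^2)$, Markov's inequality shows that a given neuron fails to be quiet with probability at most
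\[
\pi=CL^9\rho^{-2}\,(d/b+1/N+\kappa^2).
\]

\medskip\noindent\textbf{Step 2. Quiet neurons follow their guides.}
Let $j$ be quiet with $\psi(a_j)\ne0$, and write $a=a_j$ and $v^k=w_j^k-u^k(a)$. We show by induction that $\|v^k\|\le\rho$. We have $v^0=0$. Assume the bound up to time $k<k_1$, and put $t=\ip{u^k}x$ and $s=\ip{v^k}x$. By (G1),
\[
|\varphi'(t+s)-\varphi'(t)-\varphi''(t)s|\le2L\,|s|\,\one\{|s|>\tau\}.
\]
For uniform $x$ we have $\E s^4\le3\rho^4$ and $\P(|s|>\tau)\le2e^{-\tau^2/(2\rho^2)}$. Cauchy--Schwarz, \eqref{eq:bessel} and \eqref{eq:conditions} give
\[
\|F_a(u^k+v^k)-F_a(u^k)-J_a(u^k)v^k\|\le8L^2\rho\,e^{-\tau^2/(8\rho^2)}\le8\rho L^{-8}\le\beta.
\]
The same holds at all earlier times. With (G3) and quietness, we get $\|v^{i+1}-J_a(u^i)v^i\|\le3\beta$ for all $i\le k$. Unrolling this recursion and using (G2) gives $\|v^{k+1}\|\le3(k+1)\Lambda\beta\le\rho$.

\medskip\noindent\textbf{Step 3. A certificate for the second layer.}
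Put $\varphi_j(x)=\varphi(\ip{w_j^{k_1}}x)$ and $\psi_j=\psi(a_j)$, with averages $\bar\varphi$ and $\bar\psi$ over $j$. Let $a_j^*=(\psi_j-\bar\psi)/\kappa-g_0/c$, so that $|a_j^*-a_j|\le4L/\kappa$. The network with second layer $a^*$ computes
\[
f^{\rm cert}=g_0+\frac1N\sum_j\psi_j\varphi_j-\Big(\bar\psi+\frac{\kappa g_0}c\Big)\bar\varphi.
\]
Replace each $\psi_j\varphi_j$ by $\psi_j\varphi(\ip{u^{k_1}(a_j)}\cdot)$. By Step 2 and \eqref{eq:conditions}, this changes the term by at most $\eps$ in $L^2$ if $j$ is quiet. Otherwise it changes it by at most $2L^2$. The new terms are i.i.d., bounded by $L^2$, and have mean $g-g_0$. The last term of $f^{\rm cert}$ is bounded by $3\eps+L|\bar\psi-\E\psi|+\kappa L$. Therefore $\|f^{\rm cert}-g\|\le4\eps+Z$, where $Z\ge0$ and
\[
\E Z\le2L^2\pi+2L^2/\sqrt N+\kappa L.
\]

\medskip\noindent\textbf{Step 4. Phase 2.}
Condition on Phase 1. Let $\theta$ be the vector of second-layer weights divided by $\sqrt N$, and let $\Phi(x)=N^{-1/2}(\sigma(\ip{w_j^{k_1}}x))_j$. Then $\hat f=\ip\theta\Phi$ and $\|\Phi(x)\|\le2L$. Phase 2 is least-squares SGD on $\theta$ with step size $\eta^a$.

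Let $\tilde\theta^k$ be population gradient descent from the same starting point, with output $\tilde f^k$. The objective $R/2$ is convex and $4L^2$-smooth. So it decreases along $\tilde\theta^k$, and the standard bound for gradient descent against the comparator $a^*/\sqrt N$ gives
\[
R(\tilde f^{k_2})\le R(f^{\rm cert})+\frac{4L^2(4L/\kappa)^2}{k_2}\le R(f^{\rm cert})+\eps^2,\qquad k_2=\Big\lceil\frac{64L^4}{\kappa^2\eps^2}\Big\rceil.
\]
Let $\hat\Sigma_k$ be the batch average of $\Phi\Phi^\sT$, and let $\zeta^k$ be the batch average of $(y-\tilde f^k)\Phi$ minus its mean. Then
\[
\theta^{k+1}-\tilde\theta^{k+1}=(I-\eta^a\hat\Sigma_k)(\theta^k-\tilde\theta^k)+\eta^a\zeta^k.
\]
The matrix has norm at most $1$. Also $\E(y-\tilde f^k)^2\le\E(y-\tilde f^0)^2\le16L^2$, so $\E\|\zeta^k\|\le8L^2/\sqrt b$. Hence $Z'=\|\hat f-\tilde f^{k_2}\|$ satisfies $\E Z'\le4Lk_2/\sqrt b$, and
\[
\|f_*-\hat f\|\le\|h-g\|+5\eps+Z+Z'.
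\]
Choose first $1/\kappa$ and then $M$ as large enough fixed powers of $L/(\rho\eps\delta)$. Then Definition~\ref{def:cost}(i) holds and $\E[Z+Z']\le\eps\delta$. Markov's inequality finishes the proof.
\end{proof}

\section{Learning at single-exponential cost: proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:msp}}\label{app:main}

\paragraph{Choice of hyperparameters.} Take $k_1=P$, $c=4P2^P$ and $\mu_a=\Unif[1/2,3/2]$. With $C_0$ a large absolute constant, set
\begin{gather*}
A=13\cdot2^P,\qquad K=P2^P,\qquad q=\big\lceil C_0(2^P/\gamma\eps)^4\big\rceil,\\
\ell=16AqK^2/\eps,\qquad H=2^P\ell/\gamma,\qquad\tau=\eps/(16AK).
\end{gather*}
The points of $\Z+\frac12$ are called \emph{knots}. Put $\xi_{\pm1/2}=\pm\frac12$, and give every other knot $s$ an independent value $\xi_s\sim\Unif[-1,1]$. Let $\varphi_0$ be the piecewise linear function with $\varphi_0(s)=H\xi_s$ at the knots, and let $\varphi_0'$ be its right derivative. Then $\varphi_0(0)=0$ and $\varphi_0'(0)=H$.

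Let $\varphi$ be the convolution of $\varphi_0$ with a fixed smooth even probability density, rescaled to have support $[-\tau,\tau]$. It equals $\varphi_0$ at distance at least $\tau$ from the knots. We have $|\varphi|\le H$ and $|\varphi'|\le2H$, and the assumptions of Appendix~\ref{app:reduction} hold with $L=CH/\tau^2$ for every $\xi$.

\subsection{Separating the cells}

Fix $h\in\cH_\gamma$ and put $\tilde g_D=g_D+c\,m_D$. Call a cell of $\Pi_k$ \emph{null} if its points are orthogonal to $V_k$. There is at most one null cell. Its pre-activation will stay at $0$, where the slope is not random, so the other cells must do the separating.

\begin{lemma}\label{lem:separate}
Let $k<P$, let $z,z'\in Q$, and suppose $\nu=z-z'$ is not orthogonal to $V_{k+1}$. If $k=0$, then $|\ip{\tilde g_Q}\nu|\ge\gamma$. If $k\ge1$, then some non-null $D\in\Pi_k$ has $|\ip{\tilde g_D}\nu|\ge2^{-P}\gamma$.
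\end{lemma}

\begin{proof}
Since $m_Q=0$, the case $k=0$ is the definition of the gap. Let $k\ge1$.

Suppose first that $\ip{m_D}\nu\ne0$ for some $D\in\Pi_k$. As $\sum_Dm_D=0$, there are at least two such cells, so we can take $D$ non-null. We have $\ip{m_D}\nu\in2^{-P}\Z$ and $|\ip{g_D}\nu|\le2P$. Hence $|\ip{\tilde g_D}\nu|\ge4P-2P\ge1$.

Suppose now that $\nu\perp m_D$ for all $D\in\Pi_k$. Any $u\in V_k$ equals $\E_{z''}[\ip u{z''}z'']$, which is a combination of the $m_D$. So $\nu\perp V_k$, and $z,z'$ share a cell of $\Pi_k$. Since $\nu\not\perp V_{k+1}$, the gap gives a cell with $|\ip{g_D}\nu|\ge\gamma$. Moreover $\sum_D\ip{g_D}\nu=\ip{g_Q}\nu=0$, because $g_Q\in V_1\subseteq V_k$. So some non-null cell has $|\ip{\tilde g_D}\nu|=|\ip{g_D}\nu|\ge2^{-P}\gamma$.
\end{proof}

\subsection{A certificate for a fixed target}

Define $u^0(a)=0$ and $u^{k+1}(a)=u^k(a)+a\,\E[(h(z)+c)\,\varphi_0'(\ip{u^k(a)}z)\,z]$. By induction $u^k(a)\in V_k$. Indeed, if this holds, then $\ip{u^k(a)}z$ takes a single value $t_D^k(a)$ on each $D\in\Pi_k$, and
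\begin{equation}\label{eq:orbit}
u^{k+1}(a)=u^k(a)+a\sum_{D\in\Pi_k}\varphi_0'\big(t_D^k(a)\big)\,\tilde g_D\in V_{k+1}.
\end{equation}
The \emph{stage-$k$ points} of $a$ are the $t_D^k(a)$ with $D\in\Pi_k$ non-null. Stages $1,\dots,P$ give a list of at most $K$ points. Call $a$ \emph{good} if these points are more than $2$ away from each other and from $0$, and at least $2\tau$ away from the knots.

For a non-null $D\in\Pi_P$, let $\xi_D^-$ and $\xi_D^+$ be the values of $\xi$ at the two knots enclosing $t_D^P(a)$. Let $g_0$ be the value of $\bar h$ on the null cell of $\Pi_P$, or $0$ if there is none. Define
\[
\psi(a)=\frac3H\,\one\{a\text{ is good}\}\sum_{D\in\Pi_P\text{ non-null}}\big(\bar h(D)-g_0\big)\big(\xi_D^-+\xi_D^+\big).
\]
Then $H|\psi|\le12\cdot2^P$. Consider the $2^P+1$ functions
\[
X_*(a)=H\psi(a),\qquad X_z(a)=g_0+\psi(a)\,\varphi_0(\ip{u^P(a)}z)-\bar h(z)\quad(z\in Q).
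\]
Each is bounded by $A$ in absolute value.

\begin{lemma}\label{lem:concentration}
Each of these functions $X$ satisfies $\P_\xi\big(|\E_{a\sim\mu_a}X(a)|>3\eps\big)\le4\exp\big(-q\eps^2/(8A^2)\big)$.
\end{lemma}

\begin{proof}
Draw $a_1,\dots,a_q\sim\mu_a$ independently of each other and of $\xi$. We reveal the randomness in $q$ rounds. In round $i$ we first reveal $a_i$, which determines its stage-$1$ points. Then, for $k=1,\dots,P$, we reveal the values at the knots enclosing its stage-$k$ points. For $k<P$ these determine the stage-$(k+1)$ points by \eqref{eq:orbit}. At the end of round $i$ we know $X(a_i)$. The knots to be revealed are always determined by the past, so the unrevealed values remain independent and uniform.

Call a point of $a_i$ a \emph{violation} if it is within $2$ of the origin, of a point from an earlier round or stage, or of another point of the same stage, or if it is closer than $2\tau$ to a knot.

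\medskip\noindent\textbf{Violations are rare.} Let $0\le k<P$, and suppose round $i$ has had no violation up to stage $k$. Condition on the past just before the reveal that determines $u^{k+1}(a_i)$. We claim that for each $\nu=z-z'\not\perp V_{k+1}$, the law of $\ip{u^{k+1}(a_i)}\nu$ is a mixture of uniform laws on intervals of length at least $\ell$.

For $k=0$ this variable equals $a_iH\ip{\tilde g_Q}\nu$, and Lemma~\ref{lem:separate} gives the claim. For $k\ge1$, the knots enclosing the stage-$k$ points are distinct, unrevealed and different from $\pm\frac12$. Take $D$ from Lemma~\ref{lem:separate}. By \eqref{eq:orbit}, the variable is an affine function of the value at the knot to the right of $t_D^k(a_i)$, with coefficient $a_iH\ip{\tilde g_D}\nu$. This has modulus at least $H2^{-P}\gamma/2=\ell/2$. Conditioning on the other values proves the claim.

The claim applies to the difference of any two stage-$(k+1)$ points. With $\nu=z-(-z)$ it also applies to each such point itself, with $\ell/2$ in place of $\ell$. So a new point is within $2$ of any given other point, or of the origin, with probability at most $8/\ell$. Since $\ell/2\ge1$, it is closer than $2\tau$ to a knot with probability at most $8\tau$. Given the earlier rounds, round $i$ therefore has a violation with probability at most
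\[
K\,(8qK/\ell+8\tau)=\eps/A.
\]

\medskip\noindent\textbf{Without a violation the mean is zero.} Whether round $i$ has a violation is known before its last reveal. If it has none, then $a_i$ is good, and the $\xi_D^\pm$ are conditionally independent and uniform on $[-1,1]$. So $X_*(a_i)$ has conditional mean zero. For $z$ in a non-null cell $D$,
\[
\varphi_0(\ip{u^P(a_i)}z)=H\big((1-\lambda)\xi_D^-+\lambda\xi_D^+\big)
\]
with $\lambda\in[0,1]$ already known. Since $\E(\xi_D^\pm)^2=1/3$, the product of this value with $\psi(a_i)$ has conditional mean $\bar h(z)-g_0$. So $X_z(a_i)$ has conditional mean zero. For $z$ in the null cell, $X_z$ vanishes identically.

\medskip\noindent\textbf{Concentration.} It follows that the conditional mean of $X(a_i)$ given the earlier rounds is at most $\eps$ in absolute value. Put $\bar X=q^{-1}\sum_iX(a_i)$. Azuma's inequality gives $\P(|\bar X|>2\eps)\le2e^{-q\eps^2/(8A^2)}$. Conditionally on all of $\xi$, the $X(a_i)$ are i.i.d., so Hoeffding's inequality gives $\P(|\bar X-\E_aX|>\eps)\le2e^{-q\eps^2/(2A^2)}$. Adding the two bounds proves the lemma.
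\end{proof}

\subsection{One activation for all targets: proof of Theorem~\ref{thm:main}}

Set
\[
\rho=\min\Big\{\frac\tau{9\sqrt{\log L}},\ \frac\eps{2A}\Big\},\qquad\omega=\frac\rho{9PH}.
\]
Cover $[-1,1]^Q$ by at most $(3/\omega)^{2^P}$ boxes of side $\omega$. In each box that meets $\cH_\gamma$, choose a representative $h'\in\cH_\gamma$ whose value of $R_*$ is within $\eps$ of the infimum over the intersection. These choices do not depend on $\xi$.

We have $\log(3/\omega)\le C\log(q2^P/\gamma\eps)$. For $C_0$ large enough, this gives
\[
(3/\omega)^{2^P}\,(2^P+1)\cdot4\exp\big(-q\eps^2/(8A^2)\big)\le\tfrac12.
\]
By Lemma~\ref{lem:concentration} we can fix $\xi$ so that $|\E_aX|\le3\eps$ for every representative and each of its functions $X$. This fixes $\varphi$.

Now let $h\in\cH_\gamma$ have representative $h'$, and build $u^k(a)$, $\psi$ and $g_0$ from $h'$. If $\psi(a)\ne0$, then $a$ is good. So $\varphi$ agrees with $\varphi_0$, and is affine, on the $\tau$-neighborhood of every $\ip{u^k(a)}z$ for $k\le P$. This gives (G1). All the Jacobians equal $I_d$, which gives (G2) with $\Lambda=1$. For the map $F_a$ of the true target $h$, \eqref{eq:bessel} gives
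\[
\|u^{k+1}(a)-F_a(u^k(a))\|\le\tfrac32\cdot2H\cdot\|h-h'\|_\infty\le3H\omega=\rho/(3P),
\]
which is (G3).

The conditions \eqref{eq:conditions} hold because $\|\psi\|_\infty\|\varphi'\|_\infty\le2A$ and $|\E_aX_*|\le3\eps$. The bounds on $\E_aX_z$ say that $\|g-\overline{h'}\|_\infty\le3\eps$. By Proposition~\ref{prop:reduction}, with probability at least $1-\delta$,
\[
\|f_*-\hat f\|\le\omega+\sqrt{R_*(h')}+9\eps\le\sqrt{R_*(h)+\eps}+10\eps.
\]
Since $R_*(h)\le1$, the risk is at most $R_*(h)+C\eps$. Both $L$ and $1/\rho$ are at most $(2^P/\gamma\eps)^C$. Replacing $\eps$ by $\eps/C$ proves the theorem.\qed

\subsection{The gap of a smoothed MSP function: proof of Corollary~\ref{cor:msp}}

Let $U_0=\emptyset$ and $U_{k+1}=U_k\cup\{i:\ S\setminus U_k=\{i\}\text{ for some }S\in\cS\}$. Then $U_{P+1}=U_P$. Every member of $\cS$ is contained in $U_P$, since otherwise the first exception in an MSP ordering would add a new element. For $\gamma\in(0,1)$, consider the event that
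\begin{equation}\label{eq:event}
2^{-|U_k|}\,\Big|\sum_{i\in U_{k+1}\setminus U_k}\nu_i\sum_{S\in\cS:\ S\setminus U_k=\{i\}}\alpha_S\Big|\ge\gamma
\end{equation}
for all $k<P$ and all nonzero $\nu\in\{0,\pm2\}^{U_{k+1}\setminus U_k}$. Each of these sums contains some $\alpha_S$ with coefficient $\pm2$, so each inequality fails with probability at most $2^{|U_k|}\gamma/\mu$. By a union bound, the event fails with probability at most $P3^P\gamma/\mu$.

On this event we show by induction that $\Pi_k$ is the partition by the value of $z_{U_k}$. This is clear for $k=0$. Assume it for $k$. The vectors $m_D$ then span $\R^{U_k}$. For $D=\{z:z_{U_k}=s\}$ and $i\notin U_k$,
\[
(g_D)_i=2^{-|U_k|}\sum_{S\in\cS:\ S\setminus U_k=\{i\}}\alpha_S\,\chi_{S\setminus\{i\}}(s).
\]
Hence $\R^{U_k}\subseteq V_{k+1}\subseteq\R^{U_{k+1}}$. If $z,z'$ agree on $U_{k+1}$, all the $\ip{g_D}{z-z'}$ vanish. If they agree on $U_k$ but not on $U_{k+1}$, then \eqref{eq:event} gives $|\ip{g_D}{z-z'}|\ge\gamma$ for $s=(1,\dots,1)$. This completes the induction and shows that $\gap(h)\ge\gamma$. As $h$ depends only on $z_{U_P}$, we also have $R_*(h)=0$.

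Letting $\gamma\to0$ gives the almost sure statement. Taking $\gamma=\delta\mu/(P3^P)$ and applying Theorem~\ref{thm:main} gives the rest.\qed

\section{Learning vanilla staircases at polynomial cost: proof of Theorem~\ref{thm:vanilla}}\label{app:vanilla}

The algorithm is equivariant under sign changes of the inputs, so we may assume that all $\alpha_l$ are positive. Write $e_i$ for the coordinate vectors and $\one_l=e_1+\dots+e_l$.

\paragraph{Choice of hyperparameters.} With $C_0$ a large absolute constant, take
\[
c=L=(C_0P/\gamma\eps)^{11},\qquad W=4P,\qquad k_1=4P+2.
\]
Let $\mu_a$ be uniform on the $P+1$ numbers
\[
a^{(m)}=1+(m-P/2)\,\frac{40PW}c,\qquad m=0,\dots,P.
\]
It has mean $1$, and $|a^{(m)}-1|\le80P^3/c$. Define the \emph{addresses}
\[
B_{m,i}=\frac{a^{(m)}c}{10}-1+iW,\qquad0\le m\le P,\quad0\le i<4P.
\]
They are all larger than $W$, and any two differ by at least $W$.

\subsection{The activation}

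Near the origin we prescribe
\begin{equation}\label{eq:start}
\varphi'(t)=1\quad\text{for }|t|\le\frac\gamma4,\qquad\varphi'(t)=\frac{\sgn t}{10}-\frac tc\quad\text{for }\frac\gamma2\le|t|\le2.
\end{equation}
An \emph{instruction} of level $l$ at address $B$ prescribes the activation at the points $sB+p+r$, where $s=\pm1$, $p\in\{-l,-l+2,\dots,l\}$ and $|r|\le1/4$. There are four kinds:
\begin{align*}
\mathsf{Read}_l:&\quad\varphi'=\frac{sW}c+\frac{(-1)^{(l-p)/2}}{10},\\
\mathsf{Mult}_l(\lambda):&\quad\varphi'=\frac{sW+\lambda(p^2-l)\,r/2}c,\\
\mathsf{Round}_l:&\quad\varphi'=\frac{sW+\sgn r-r}c\qquad\text{(only for }|r|\ge\gamma/20\text{)},\\
\mathsf{Halt}_l:&\quad\varphi=(-1)^{(l-p)/2}.
\end{align*}
For $m\ge2$ we place the following program at the addresses $B_{m,0},B_{m,1},\dots$, in order:
\[
\mathsf{Round}_1;\quad\Big(\mathsf{Read}_l,\ \mathsf{Mult}_l\big(\tfrac{-1}{l-1}\big),\ \mathsf{Mult}_l(1),\ \mathsf{Round}_l\Big)\text{ for }l=2,\dots,m-1;\quad\mathsf{Halt}_m.
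\]
It has fewer than $4P$ instructions. At $B_{1,0}$ we place $\mathsf{Halt}_1$. At $B_{0,0}$ we place the variant of $\mathsf{Halt}_1$ that prescribes $\varphi=0$.

These rules concern finitely many closed intervals of length at most $2$, at mutual distance at least $\gamma/10$. On each interval the rule is satisfied by a polynomial of degree at most two that is bounded there by $C$, together with its derivatives. Multiply each polynomial by a smooth cutoff that equals $1$ on its interval and vanishes outside the $\gamma/30$-neighborhood, and let $\varphi$ be the sum. Then
\[
\|\varphi^{(r)}\|_\infty\le C\gamma^{-r}\le L\qquad(0\le r\le3).
\]

\subsection{The guides}

Fix $a=a^{(m)}$. Below, $O(\cdot)$ denotes a vector whose norm has the stated order, with an absolute constant.

\paragraph{The first two steps.} By \eqref{eq:start}, $F_a(0)=a\alpha_1e_1$. Put $u^1=\alpha_1e_1$. Then $\varphi'(\ip{u^1}z)=(\frac1{10}-\frac{\alpha_1}c)z_1$, and $\E[(h+c)z_1z]=c\,e_1+\alpha_2e_2$. So
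\[
F_a(u^1)=u^2+O(P^3/c),\qquad u^2=B_{m,0}\,e_1+\one_1+\frac{\alpha_2}{10}e_2.
\]

\paragraph{One instruction.} All later states have the form $u=Be_1+\one_l+v$ with $\|v\|_1\le1/5$. For such a state,
\[
\ip uz=z_1B+p+r,\qquad p=z_1+\dots+z_l,\qquad r=\ip vz,
\]
and $(-1)^{(l-p)/2}=z_1\cdots z_l$. In the first three kinds of instruction, the part of $\varphi'$ with denominator $c$ is $\phi(z)/c$ for some $\phi$ with $|\phi|\le CP^2$. By \eqref{eq:bessel}, this part contributes $\E[\phi(z)z]+O(P^2/c)$ to $\E[(h+c)\varphi'z]$. We obtain
\begin{equation}\label{eq:instruction}
F_a(u)=u+a\big(We_1+\Delta+O(P^2/c)\big),
\end{equation}
where $\Delta$ is as follows.
\begin{itemize}
\item For $\mathsf{Read}_l$ with $2\le l<P$,
\[
\Delta=\tfrac1{10}\E[(h+c)\,z_1\cdots z_l\,z]=\tfrac1{10}(\alpha_{l-1}e_l+\alpha_{l+1}e_{l+1}).
\]
\item For $\mathsf{Mult}_l(\lambda)$, $\Delta=\lambda T_lv$ with $T_l=\frac12\E[(p^2-l)zz^\sT]$. The entry $(i,j)$ of $T_l$ is $1$ if $i\ne j$ and $i,j\le l$, and $0$ otherwise.
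\item For $\mathsf{Round}_l$ with $v=\frac1{10}\alpha_{l+1}e_{l+1}$, $\Delta=\E[(\sgn r-r)z]=e_{l+1}-v$.
\end{itemize}
We define the next state of the guide to be $u+We_1+\Delta$, which moves it to the next address. At a $\mathsf{Halt}$ instruction $\varphi'$ vanishes, so $F_a(u)=u$, and the guide stays where it is.

\paragraph{One stair.} The initial $\mathsf{Round}_1$ leads to level $2$ with $v=0$. Suppose the guide is at level $l\ge2$ with $v=0$. The instructions $\mathsf{Read}_l$, $\mathsf{Mult}_l(\frac{-1}{l-1})$ and $\mathsf{Mult}_l(1)$ change $10v$ successively to
\[
\alpha_{l-1}e_l+\alpha_{l+1}e_{l+1},\qquad\alpha_{l-1}\Big(e_l-\frac{\one_{l-1}}{l-1}\Big)+\alpha_{l+1}e_{l+1},\qquad\alpha_{l+1}e_{l+1}.
\]
The last step holds because $I+T_l$ acts as the all-ones matrix on the first $l$ coordinates, and the vector in parentheses has sum zero. In each case $\|v\|_1\le1/5$. Then $\mathsf{Round}_l$ leads to level $l+1$ with $v=0$.

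So the guide halts before time $k_1$, and
\begin{equation}\label{eq:output}
\varphi\big(\ip{u^{k_1}(a^{(m)})}z\big)=\begin{cases}z_1\cdots z_m,&m\ge1,\\0,&m=0.\end{cases}
\end{equation}

\subsection{Concluding the proof}

Condition (G1) holds with $\tau=\gamma/20$. For the first two steps this follows from \eqref{eq:start} and $\gamma\le\alpha_1\le1$. Afterwards $|r|\le1/5$, and at a $\mathsf{Round}$ instruction also $|r|\ge\gamma/10$.

For (G2), the Jacobian equals $I_d$ at $u^0$ and at every $\mathsf{Read}$ and $\mathsf{Halt}$. At a $\mathsf{Mult}$ we have $|\varphi''|\le P^2/(2c)$, so its norm is at most $2P^2$ by \eqref{eq:bessel}. At $u^1$ and at every $\mathsf{Round}$ we have $\varphi''=-1/c$, so
\[
\|J_a\|_\op=\Big\|(1-a)I_d-\frac ac\,\E[f_*(x)\,xx^\sT]\Big\|_\op\le\frac{82P^3}c\le\frac1{4P^4}.
\]
A run of steps with no such contraction contains at most two $\mathsf{Mult}$ instructions. Hence (G2) holds with $\Lambda=4P^4$.

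For (G3), we have $\|\Delta\|\le2$. So \eqref{eq:instruction} and the computation of the first two steps give $\|u^{k+1}-F_a(u^k)\|\le CP^4/c$ for every $k$. Hence (G3) holds with $\rho=CP^9/c$.

Finally, put $g_0=0$ and
\[
\psi(a^{(m)})=(P+1)\alpha_m\quad(m\ge1),\qquad\psi(a^{(0)})=-(P+1)\sum_{m\ge1}\alpha_m,
\]
with $\psi=0$ elsewhere. Then $\E_a\psi=0$ and $|\psi|\le P+1$, and $g=h$ by \eqref{eq:output}. For $C_0$ large enough,
\[
\rho\le\frac\tau{9\sqrt{\log L}},\qquad\rho\,\|\psi\|_\infty\|\varphi'\|_\infty\le\frac{CP^{10}}{c\gamma}\le\eps.
\]
Proposition~\ref{prop:reduction} gives risk at most $36\eps^2$ with probability $1-\delta$, at cost at most $(P/\gamma\eps\delta)^C$. None of the hyperparameters depends on $(\alpha_l)$. Replacing $\eps$ by $\eps/6$ proves Theorem~\ref{thm:vanilla}.\qed

\end{document}
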